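\documentclass[preprint]{elsarticle}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\re}{Re}
\providecommand{\abs}[1]{\lvert#1\rvert}
\providecommand{\norm}[1]{\lVert#1\rVert}
\providecommand{\inner}[1]{\langle#1\rangle}
\def\CC{\mathbb C}
\def\RR{\mathbb R}
\def\NN{\mathbb N}

\begin{document}

\begin{frontmatter}

\title{Admissibility of diagonal state-delayed systems by an angle estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the sufficient condition of Partington and Zawiski for infinite-time admissibility of $B$ in the system $\dot z(t)=Az(t-\tau)+Bu(t)$, where the input is scalar and $A$ is diagonal with eigenvalues satisfying $\abs{\Arg\lambda_k}>\frac{\pi}{2}+\abs{\lambda_k}\tau$. The proof rests on one observation: in $L^2(0,T)$ the delay turns the suitably extended fundamental solution of the $k$-th component through an angle of at most $\abs{\lambda_k}\tau$. No characteristic roots, integral transforms or Hardy spaces are needed. The resulting bound has no auxiliary parameters and does not exceed the original one.
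\end{abstract}

\end{frontmatter}

\section{Introduction}

The subject of this article is the state-delayed system
\begin{equation}\label{eq:system}
\left\{\begin{array}{l}
\dot z(t)=Az(t-\tau)+Bu(t),\\
z(0)=x,\\
z(\sigma)=f(\sigma),\quad \sigma\in[-\tau,0),
\end{array}\right.
\end{equation}
on $X=l^2$. Here $\tau>0$, the operator $A$ is diagonal with eigenvalues $(\lambda_k)_{k\in\NN}$, the input is $u\in L^2(0,\infty;\CC)$, and $B$ is given by a sequence $(b_k)_{k\in\NN}$. Infinite-time admissibility means that, for zero initial data, the norm of $u$ controls the state and its recent history uniformly in time.

Without delay this property is characterised by a Carleson measure condition \cite{HoRussell,Weiss}; see also the survey \cite{JacobPartington}. For \eqref{eq:system}, Partington and Zawiski \cite[Theorem 3.7]{PZ} proved that it holds when all the $\lambda_k$ lie in a certain region $\Lambda_\tau$ and an explicit sequence $(C_k)_{k\in\NN}$ is summable. Their proof has three stages. The zeros of $s-\lambda e^{-s\tau}$ are located by following them as the delay grows. The resolvent of the delay generator and the Paley--Wiener theorem then reduce the problem to the integral
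\begin{equation}\label{eq:J}
J(\lambda):=\frac{1}{2\pi}\int_{-\infty}^{\infty}\frac{d\omega}{\abs{i\omega-\lambda e^{-i\omega\tau}}^2}.
\end{equation}
Finally, this integral is cut into six pieces, which are estimated in turn. The closest later work is that of Kapica, Partington and Zawiski \cite{KPZ}, who allow an additional undelayed term. They keep the same three stages, taking the location of the zeros from \cite{KZ} and evaluating the integral exactly.

We prove the theorem of \cite{PZ} without any of these stages. The idea is to read the condition $\lambda\in\Lambda_\tau$, namely
\[
\abs{\Arg\lambda}-\abs{\lambda}\tau>\frac{\pi}{2},
\]
as a statement about angles in $L^2(0,T)$. Let $\dot y(t)=\lambda y(t-\tau)$ and ignore the initial segment for a moment. Then $\norm{\dot y}\leq\abs{\lambda}\norm{y}$, so a delay of length $\tau$ turns $y$ by at most $\abs{\lambda}\tau$. Multiplication by $\lambda$ turns every vector by exactly $\abs{\Arg\lambda}$. Hence $\dot y$ and $y$ make an obtuse angle, and the identity $2\re\inner{\dot y,y}=\abs{y(T)}^2-\abs{y(0)}^2$ bounds $\norm{y}$ independently of $T$. Stability does not have to be known in advance.

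Adding up angles between signals restricted to $[0,T]$ is the method of Sontag's proof of the secant condition for cyclic feedback systems \cite{Sontag}; see also the small angle theorem in \cite{Chen}. Bounding an angle by the product of speed and time is familiar from the geometric form of the Mandelstam--Tamm inequality \cite{AA}. What we add is that the delay equation supplies its own speed bound, and that this bound reaches the whole of $\Lambda_\tau$.

Section~\ref{sec:2} fixes the setting. The proof is in Section~\ref{sec:3}, which ends with a comparison of constants. Sections~\ref{sec:4} and~\ref{sec:5} contain two examples and closing comments.

\section{Preliminaries}\label{sec:2}

For non-zero vectors $p,q$ in a complex Hilbert space put
\[
\angle(p,q):=\arccos\frac{\re\inner{p,q}}{\norm{p}\norm{q}}\in[0,\pi].
\]
This is the Euclidean angle in the underlying real space. With $\Arg$ taking values in $(-\pi,\pi]$ we have $\angle(\lambda p,p)=\abs{\Arg\lambda}$ for $\lambda\neq0$. We need two facts of elementary geometry, the first of which is often called Krein's inequality (see e.g. \cite{Rao}).

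\begin{prop}\label{prop:angles}
Let $p,q,w$ be non-zero vectors. Then
\begin{itemize}
\item[(i)] $\angle(p,w)\leq\angle(p,q)+\angle(q,w)$;
\item[(ii)] if $\norm{q-p}\leq c\norm{p}$ with $0\leq c<1$, then $\angle(p,q)\leq\arcsin c$.
\end{itemize}
\end{prop}

\begin{proof}
In (i) we may assume that the vectors have norm one and that $\alpha:=\angle(p,q)$ and $\beta:=\angle(q,w)$ satisfy $\alpha+\beta\leq\pi$. Then
\[
\re\inner{p,w}-\cos\alpha\cos\beta=\re\inner{p-q\cos\alpha,\,w-q\cos\beta}\geq-\sin\alpha\sin\beta,
\]
that is, $\re\inner{p,w}\geq\cos(\alpha+\beta)$. In (ii), squaring the hypothesis gives
\[
2\re\inner{p,q}\geq(1-c^2)\norm{p}^2+\norm{q}^2\geq2\sqrt{1-c^2}\,\norm{p}\norm{q}.\qedhere
\]
\end{proof}

\subsection{The delay semigroup}

For $\lambda\in\CC\setminus\{0\}$ let
\[
\gamma(\lambda):=\abs{\Arg\lambda}-\frac{\pi}{2}-\abs{\lambda}\tau .
\]
The region introduced in \cite{PZ} is
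\[
\Lambda_\tau=\{\lambda\in\CC\setminus\{0\}:\gamma(\lambda)>0\}.
\]
On $\Lambda_\tau$ the numbers $\gamma(\lambda)$ and $\abs{\lambda}\tau$ are positive and their sum is at most $\frac{\pi}{2}$. We assume throughout that $\lambda_k\in\Lambda_\tau$ for all $k$. Then $A$ is bounded, so its extrapolation space $X_{-1}$ equals $X$, and the control operators $B\in\mathcal{L}(\CC,X_{-1})$ are exactly the sequences $b=(b_k)_{k\in\NN}\in l^2$.

The state space of \eqref{eq:system} is the Hilbert space $\mathcal{X}:=X\times L^2(-\tau,0;X)$. For $\binom{x}{f}\in\mathcal{X}$ and $u=0$ the equation
\[
z(t)=x+\int_0^tAz(s-\tau)\,ds,\qquad t\geq0,
\]
determines $z$ successively on $[0,\tau]$, $[\tau,2\tau]$ and so on. Writing $z_t(\sigma):=z(t+\sigma)$ for $\sigma\in[-\tau,0]$, the delay semigroup is
\begin{equation}\label{eq:semigroup}
\mathcal{T}(t)\binom{x}{f}=\binom{z(t)}{z_t}.
\end{equation}
This is the $C_0$-semigroup of \cite[Chapter 3]{BP} used in \cite{PZ}. Its generator will not be needed.

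\subsection{Admissible control operators}

On $\mathcal{X}$ the control operator is $\mathcal{B}=\binom{b}{0}$. Starting from zero, the input $u$ produces at time $t$ the state
\[
\Phi_tu:=\int_0^t\mathcal{T}(t-s)\mathcal{B}u(s)\,ds .
\]

\begin{defn}
We call $\mathcal{B}$ \textit{infinite-time admissible} if the operators $\Phi_t:L^2(0,\infty;\CC)\to\mathcal{X}$, $t>0$, are uniformly bounded.
\end{defn}

The estimates of \cite{PZ} concern $\Phi_\infty u:=\int_0^\infty\mathcal{T}(t)\mathcal{B}u(t)\,dt$, so we bound this operator as well.

\section{Diagonal delay systems}\label{sec:3}

\subsection{Estimate for a single component}

Let $g$ be the fundamental solution of the component with eigenvalue $\lambda$, that is,
\begin{equation}\label{eq:g}
g(t)=0\quad(t<0),\qquad g(t)=1+\lambda\int_0^tg(s-\tau)\,ds\quad(t\geq0).
\end{equation}

\begin{prop}\label{prop:component}
If $\lambda\in\Lambda_\tau$ and $\gamma=\gamma(\lambda)$, then
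\begin{equation}\label{eq:component}
\int_0^\infty\abs{g(t)}^2\,dt\leq\frac{1+2\abs{\lambda}\tau}{2\abs{\lambda}\sin\gamma}.
\end{equation}
\end{prop}

\begin{proof}
Remove the jump of $g$ by setting $y(t):=g(\max\{t,0\})$. Then $y$ is locally absolutely continuous, $y=1$ on $(-\infty,\tau]$, and $\dot y(t)=\lambda g(t-\tau)$ for almost every $t\in\RR$. Fix $T>\tau$ and take all norms, inner products and angles in $L^2(0,T)$. For $r\in[0,\tau]$ the translate $v(r):=y(\cdot-r)$ satisfies
\begin{equation}\label{eq:mass}
\norm{v(r)}^2\geq\int_0^{T-r}\abs{g(t)}^2\,dt>0.
\end{equation}

\begin{itemize}
\item[1.] Let $0\leq r\leq s\leq\tau$. Since $g$ vanishes on $(-\infty,0)$, \eqref{eq:mass} gives
\[
\norm{\dot y(\cdot-s)}=\abs{\lambda}\,\norm{g(\cdot-s-\tau)}\leq\abs{\lambda}\,\norm{v(r)}.
\]
Integrating over $s\in[r,r+h]\subset[0,\tau]$ and using Minkowski's inequality we get
\[
\norm{v(r+h)-v(r)}\leq h\abs{\lambda}\,\norm{v(r)}.
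\]
Divide $[0,\tau]$ into $n\geq2$ equal parts. Proposition~\ref{prop:angles} shows that $\angle(v(0),v(\tau))\leq n\arcsin(\abs{\lambda}\tau/n)$, and $n\to\infty$ yields
\[
\angle(v(0),v(\tau))\leq\abs{\lambda}\tau .
\]

\item[2.] As $\angle(\lambda v(\tau),v(\tau))=\abs{\Arg\lambda}$, Proposition~\ref{prop:angles}(i) now gives
\[
\angle(\lambda v(\tau),v(0))\geq\abs{\Arg\lambda}-\abs{\lambda}\tau=\frac{\pi}{2}+\gamma .
\]
Taking cosines and using \eqref{eq:mass} for $r=0$ and $r=\tau$, we obtain
\begin{equation}\label{eq:upper}
\re\inner{\lambda v(\tau),v(0)}\leq-\abs{\lambda}\sin\gamma\int_0^{T-\tau}\abs{g(t)}^2\,dt .
\end{equation}

\item[3.] The function $\lambda v(\tau)$ equals $\lambda$ on $(0,\tau)$ and $\dot y$ on $(\tau,T)$. Therefore
\begin{equation}\label{eq:lower}
2\re\inner{\lambda v(\tau),v(0)}=2\tau\re\lambda+\abs{y(T)}^2-1\geq-(1+2\abs{\lambda}\tau).
\end{equation}
Compare \eqref{eq:upper} with \eqref{eq:lower} and let $T\to\infty$.\qedhere
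\end{itemize}
\end{proof}

\subsection{Admissibility of the whole system}

Write $\gamma_k:=\gamma(\lambda_k)$. The hypothesis of \cite[Theorem 3.7]{PZ} involves numbers $\delta_k\in(0,1)$ with $(1+\delta_k)\abs{\lambda_k}\tau<\abs{\Arg\lambda_k}-\frac{\pi}{2}$ and numbers $m_k$ determined by them. In our notation,
\begin{equation}\label{eq:delta}
0<\delta_k<1,\qquad\delta_k\abs{\lambda_k}\tau<\gamma_k,\qquad m_k=\cos(\gamma_k-\delta_k\abs{\lambda_k}\tau),
\end{equation}
and the sequence required to be summable is
\begin{equation}\label{eq:C}
C_k:=\frac{(1+\tau)\abs{b_k}^2}{\pi\abs{\lambda_k}}\,R_k,\qquad R_k:=\frac{2-\delta_k}{\delta_k}+\frac{2\delta_k}{1-m_k^2}.
\end{equation}
Part (ii) below is the theorem of Partington and Zawiski.

\begin{thm}\label{thm:main}
Let $\tau>0$ and $\lambda_k\in\Lambda_\tau$ for every $k\in\NN$, and put
\[
K_k:=(1+\tau)\abs{b_k}^2\,\frac{1+2\abs{\lambda_k}\tau}{2\abs{\lambda_k}\sin\gamma_k}.
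\]
\begin{itemize}
\item[(i)] If $(K_k)_{k\in\NN}\in l^1$, then $\mathcal{B}$ is infinite-time admissible and
\[
\norm{\Phi_tu}_{\mathcal{X}}^2\leq\Big(\sum_{k\in\NN}K_k\Big)\norm{u}_{L^2(0,\infty;\CC)}^2,\qquad 0<t\leq\infty .
\]
\item[(ii)] If $(C_k)_{k\in\NN}\in l^1$ for some $\delta_k,m_k$ satisfying \eqref{eq:delta}, then $\mathcal{B}$ is infinite-time admissible.
\end{itemize}
\end{thm}

\begin{proof}
\begin{itemize}
\item[1.] Let $g_k$ be given by \eqref{eq:g} with $\lambda=\lambda_k$. The solution of \eqref{eq:system} with $x=b$, $f=0$ and $u=0$ is $z(t)=(b_kg_k(t))_{k\in\NN}$. It vanishes for $t<0$, so \eqref{eq:semigroup}, Tonelli's theorem and Proposition~\ref{prop:component} give
\begin{align*}
\int_0^\infty\norm{\mathcal{T}(t)\mathcal{B}}_{\mathcal{X}}^2\,dt
&=\int_0^\infty\norm{z(t)}_X^2\,dt+\int_{-\tau}^0\int_0^\infty\norm{z(t+\sigma)}_X^2\,dt\,d\sigma\\
&=(1+\tau)\sum_{k\in\NN}\abs{b_k}^2\int_0^\infty\abs{g_k(t)}^2\,dt\leq\sum_{k\in\NN}K_k .
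\end{align*}
Part (i) follows by the Cauchy--Schwarz inequality, which is used to the same end in \cite{PZ} on the imaginary axis.

\item[2.] By \eqref{eq:delta} we have $0<1-m_k^2\leq\sin^2\gamma_k$. Since $1+2\abs{\lambda_k}\tau<1+\pi<4\sqrt2$,
\[
R_k\geq\frac{1}{\delta_k}+\frac{2\delta_k}{\sin^2\gamma_k}\geq\frac{2\sqrt2}{\sin\gamma_k}\geq\frac{1+2\abs{\lambda_k}\tau}{2\sin\gamma_k}.
\]
Thus $K_k\leq\pi C_k$, and (ii) follows from (i).\qedhere
\end{itemize}
\end{proof}

This completes the proof of the main theorem. The two remarks below only compare constants.

\begin{rem}\label{rem:constant}
In fact $K_k\leq C_k$ for every choice \eqref{eq:delta}. Hence Theorem~\ref{thm:main} also contains the numerical bounds of \cite{PZ}, both for the whole system and, when $b$ has one non-zero entry, for a single component \cite[Theorem 3.6]{PZ}.

To see this, omit the index $k$ and put $\theta:=\abs{\lambda}\tau$, $s:=\sin(\gamma-\delta\theta)$ and $c:=\theta\cos\gamma$, so that $1-m^2=s^2$. Concavity of the sine gives $\sin\gamma\geq s+\delta c$. Using $1+\delta^2/s^2\geq2\delta/s$ we find
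\[
(R+1)\sin\gamma\geq\Big(\frac{2}{\delta}+\frac{2\delta}{s^2}\Big)(s+\delta c)\geq\frac{2s}{\delta}+\frac{2\delta}{s}(1+2c)\geq4\sqrt{1+2c}.
\]
As $\theta+\gamma\leq\frac{\pi}{2}$, we have $c\geq\theta\sin\theta\geq2\theta^2/\pi$. By the Cauchy--Schwarz inequality,
\[
\Big(1+\frac{\pi}{2}+\pi\theta\Big)^2\leq\Big(\Big(1+\frac{\pi}{2}\Big)^2+\frac{\pi^3}{4}\Big)\Big(1+\frac{4\theta^2}{\pi}\Big)\leq16(1+2c).
\]
Together with $\sin\gamma\leq1$, the last two displays give $R\sin\gamma\geq\frac{\pi}{2}(1+2\theta)$, and so $K\leq C$.
\end{rem}

\begin{rem}\label{rem:sharp}
By Plancherel's theorem the left side of \eqref{eq:component} is the integral \eqref{eq:J}. For $\lambda\in\Lambda_\tau$ and $\theta=\abs{\lambda}\tau$, its exact value is \cite[Corollary 20]{KPZ}
\[
J(\lambda)=-\frac{\cos\theta}{2(\re\lambda+\abs{\lambda}\sin\theta)}=\frac{\cos\theta}{2\abs{\lambda}\big(\sin(\theta+\gamma)-\sin\theta\big)}.
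\]
Since $0<\sin(\theta+\gamma)-\sin\theta\leq\cos\theta\sin\gamma$, we have $J(\lambda)\geq1/(2\abs{\lambda}\sin\gamma)$. So \eqref{eq:component} loses a factor smaller than $1+\pi$ throughout $\Lambda_\tau$, and the exact values $J(\lambda_k)$ lead to the same summability condition as Theorem~\ref{thm:main}(i).
\end{rem}

\section{Examples}\label{sec:4}

Because $1<1+2\abs{\lambda_k}\tau<1+\pi$, the hypothesis of Theorem~\ref{thm:main}(i) is equivalent to
\begin{equation}\label{eq:criterion}
\sum_{k\in\NN}\frac{\abs{b_k}^2}{\abs{\lambda_k}\sin\gamma_k}<\infty .
\end{equation}
The weights grow when $\lambda_k$ approaches the origin or the rest of the boundary of $\Lambda_\tau$. We illustrate both cases with $\tau=1$ and $k\geq1$.

\subsection{Eigenvalues tending to zero}

The reciprocal of the heat equation, considered in \cite[Section 4.2]{PZ}, has $\lambda_k=-k^{-2}$. Here $\sin\gamma_k=\cos(k^{-2})\geq\cos1$, so $\mathcal{B}$ is infinite-time admissible whenever $\sum_kk^2\abs{b_k}^2<\infty$.

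\subsection{Eigenvalues tending to the critical value}

Let $\lambda_k=-\frac{\pi}{2}+\frac1k$. Then $\abs{\lambda_k}\geq\frac{\pi}{2}-1$ and $\gamma_k=\frac1k$, so $\mathcal{B}$ is infinite-time admissible whenever $\sum_kk\abs{b_k}^2<\infty$.

\section{Conclusions}\label{sec:5}

For eigenvalues in $\Lambda_\tau$, the admissibility theorem of \cite{PZ} follows from the triangle inequality for angles and one energy identity on a finite interval. The proof also explains the weights in \eqref{eq:criterion}. Without delay the $k$-th component decays at the rate $-\re\lambda_k=\abs{\lambda_k}\sin(\abs{\Arg\lambda_k}-\frac{\pi}{2})$. The delay takes $\abs{\lambda_k}\tau$ from the angle in this expression and leaves $\abs{\lambda_k}\sin\gamma_k$.

As in \cite{PZ}, we have proved only sufficiency of the summability condition. The wider class of systems in \cite{KPZ}, which have an additional and possibly unbounded undelayed term, is not treated here.

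\end{document}
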